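# Estimating the Margin of Victory of a Runoff Election Can Take Exponentially More Samples than Predicting its Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey and Narahari estimate the margin of victory $M$ of an election with $n$ votes and $m$ candidates to within $cM+\varepsilon n$, with failure probability $\delta$. For several standard voting rules they use $O(\varepsilon^{-2}\log(m/\delta))$ sampled votes. We show that this bound does not survive a single runoff round.

Let the $k$ best candidates under Borda advance to a plurality runoff, where $4\le k\le m/2$. For all $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le 1/3$, estimating the margin takes
$$\Theta\!\left(\frac{(1-c)^2}{\varepsilon^2}\Big(k\log\frac mk+\log\frac1\delta\Big)\right)$$
samples. In contrast, $O(\varepsilon^{-2}\log(m/\delta))$ samples predict the winner whenever $M\ge\varepsilon n$. For $k=\lfloor m/2\rfloor$ the dependence on $m$ is therefore linear for one problem and at most logarithmic for the other. The lower bound also holds when the first round uses plurality, Bucklin, maximin or Copeland$^\alpha$. For Copeland$^\alpha$, a runoff that only breaks ties among the winners already forces $\Omega(m)$ samples. It also makes estimation NP-hard for every fixed $c<1$ and a small enough constant $\varepsilon$.

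## 1 Introduction

A pollster can ask who will win an election, and also how safe the victory is. The standard measure of safety is the *margin of victory*, the least number of votes whose replacement alters the outcome.

Bhattacharyya and Dey [2] studied how many sampled votes answer the first question, and Dey and Narahari [9] studied the second. For scoring rules, Bucklin and maximin, both papers arrive at $O(\varepsilon^{-2}\log(m/\delta))$ votes. This suggests that the two problems might always be about equally hard. We show that they are not. The separating rules are of a familiar kind: draw up a shortlist, then hold a plurality vote among the finalists.

### 1.1 Motivation

One reason to estimate the margin, put forward in [9], is to decide how large a poll or an audit should be. This is useful only if the estimate costs no more than the poll it is meant to size. Since shortlists and tie-breaking runoffs are common, one would like to know whether the bounds of [9] extend to them.

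There is a simple reason to doubt it. If the margin is known to be large, every shortlist that a few vote changes can produce leads to the same winner. A predictor therefore needs to find only one such shortlist. An estimator has to decide whether *any* of them leads to a different winner, and there can be exponentially many. We prove that this obstacle is real and determine its cost.

### 1.2 Our Contributions

We study the following two problems.

**Definition 1** ([9], [2]). In the $(c,\varepsilon,\delta)$–MoV problem, an algorithm must output, with probability at least $1-\delta$, a number within $cM(\mathcal E)+\varepsilon n$ of the margin of victory $M(\mathcal E)$. In $(\varepsilon,\delta)$–Winner Determination, it is promised that $M(\mathcal E)\ge\varepsilon n$, and it must output the winner with probability at least $1-\delta$.

An algorithm may read any votes it chooses, adaptively and in full. Its *sample complexity* is the largest number of votes it reads, over all $n$.

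For a rule $r$, let $r^{(k)}$ be the rule in which the $k$ best candidates under $r$ enter a plurality runoff. Table 1 lists our bounds.

| Rule | $(c,\varepsilon,\delta)$–MoV | Winner determination |
|---|---|---|
| $r^{(k)}$, $r$ = Borda or $k$-approval | $\Theta(\Lambda_k)$ | $O(\varepsilon^{-2}\log\frac m\delta)$ |
| $r^{(k)}$, $r$ a top-heavy scoring rule | $\Omega(\Lambda_k)$, tight if $k\le m^{0.99}$ | $O(\tau^{-1}\varepsilon^{-2}\log\frac m\delta)$ |
| $r^{(k)}$, $r$ = Bucklin, maximin or Copeland$^\alpha$ | $\Omega(\Lambda_k)$ | not studied here |
| Copeland$^\alpha$ with runoff tie-breaking, $m\ge15$ | $\Omega(\Lambda_{\lfloor m/2\rfloor})$ | not studied here |

*Table 1. Here $\Lambda_k=(1-c)^2\varepsilon^{-2}(k\ln\frac mk+\ln\frac1\delta)$, with $4\le k\le m/2$, $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le1/3$. Top-heavy scoring rules, which include plurality and Borda, and the parameter $\tau\in[1/k,1]$ are defined in Section 2.*

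- For Borda with a runoff we determine the sample complexity in all five parameters $m,k,c,\varepsilon,\delta$ over this range. With $k=\lfloor m/2\rfloor$ it is exponentially larger, as a function of $m$, than that of winner determination (Corollary 2).
- The lower bound for $r^{(k)}$ holds even if the algorithm is given every positional and pairwise tally for free (Theorem 1). A corresponding bound holds for ballot-polling audits (Corollary 1).
- For Copeland$^\alpha$, the estimator of [9] uses logarithmically many samples and polynomial time. Suppose that ties among the winners are broken by a runoff. Then linearly many samples are needed (Theorem 2). For small $\varepsilon$, polynomial time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 3).

### 1.3 Related Work and Discussion

The lower bound of [9] is $\Omega((1-c)^2\varepsilon^{-2}\log\frac1\delta)$ and does not grow with $m$. Our $\log\frac1\delta$ term comes from the same kind of two-point argument. For winner determination, [2] gives $\Omega(\varepsilon^{-2}\log m)$ lower bounds for Borda and for Condorcet consistent rules. It also gives an upper bound independent of $m$ for plurality with a two-candidate runoff. Both problems are treated in [3], and later work considers districts [7, 8]. We know of no published lower bound for margin estimation that is superlogarithmic in $m$, and of no published separation between the two problems.

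Xia [17] studied the complexity of computing the margin from all the votes. Extra rounds are known to make manipulation computationally harder [6, 10]. The idea closest to our constructions is due to Mattei, Narodytska and Walsh [14]. They show that choosing finalists by breaking first-round ties is NP-complete for a two-stage rule. We too exploit the freedom that a large tie offers, but we hide the decisive shortlist statistically.

Our two problems are analogous to testing and tolerant testing [15]. Canonne and Wimmer [4] found an exponential gap between those tasks for a promise problem on distributions. For label-invariant properties the gap is at most roughly quadratic [5].

Our hidden structure is a planted system of noisy parities on pairs, as in the censored block model [1]. We analyze it by the standard second moment method, with a sub-Gaussian bound on the overlap as in [16]. Inequality (1) below is a weak form of the Kearns–Saul inequality [13].

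**Organization.** Section 2 fixes notation. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 lists what remains open.

## 2 Preliminaries

A *vote* is a linear order on a set $C$ of $m$ candidates. An *election* $\mathcal E$ is a list of $n$ votes, and its *distribution* is the law of a uniformly random one of them.

Let $P$ be a distribution on votes. Its *positional tallies* are the probabilities that a given candidate occupies a given position. Its *pairwise tallies* are $D(x,y)=P(x\succ y)-P(y\succ x)$, and $x$ *beats* $y$ if $D(x,y)>0$. For $x\in S\subseteq C$, let $p^P_S(x)$ be the probability that $x$ is ranked above all other members of $S$. We write $d_{TV}$ for total variation distance.

**Scoring rules.** Fix $1=a_1\ge\dots\ge a_m=0$. The score $s_P(x)$ is the expectation of $a_j$, where $j$ is the position of $x$. The rule is *top-heavy* if, for every $j$, the mean of $a_j,\dots,a_m$ is at most $a_j/2$. Borda is top-heavy, and so is $t$-approval for $t\le m/2$, including plurality. Given $k$, we put $\tau=(a_1+\dots+a_k)/k$.

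**Bucklin.** The *level* of $x$ is the least $j$ such that at least half of the votes have $x$ in their first $j$ positions. A lower level is better. Candidates of equal level $j$ are compared by the number of votes that have them in the first $j$ positions.

**Maximin.** The score of $x$ is $\min_{y\ne x}D(x,y)$.

**Copeland$^\alpha$.** A candidate gets one point for each candidate it beats, and $\alpha\in[0,1]$ points for each tie.

**Runoff rules.** A runoff rule selects a *shortlist* $S$, and its winners are the maximizers of $p^P_S$. In $r^{(k)}$, the shortlist consists of the $k$ best candidates under $r$, with ties resolved in any deterministic way. In *Copeland$^\alpha$ with runoff tie-breaking*, the shortlist is the set of Copeland$^\alpha$ winners.

**Definition 2.** The margin of victory $M(\mathcal E)$ is the least number of votes that must be replaced to obtain a different set of winners.

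### 2.1 Concentration Inequalities

Let $\bar X$ be the average of $N$ independent $[0,1]$-valued random variables, not necessarily identically distributed, and let $\mu=\mathbb E\bar X$. The Chernoff bound gives
$$\Pr[|\bar X-\mu|\ge t]\le2\exp\!\big(-Nt^2/(2\mu+t)\big).$$

Let $f$ be a function of $N$ independent variables that changes by at most $1/N$ when one variable changes. McDiarmid's inequality bounds each of $\Pr[f\ge\mathbb Ef+t]$ and $\Pr[f\le\mathbb Ef-t]$ by $e^{-2Nt^2}$. The case $f=\bar X$ is Hoeffding's inequality.

## 3 Sample Complexity Lower Bounds

We first set up a detection problem that does not mention voting rules. We then embed it in elections in two ways.

### 3.1 Hiding a Shortlist

Let $B_1,\dots,B_h$ be disjoint *blocks* of candidates, where $h\ge2$ and all blocks have the same even size $q\ge2$. A *transversal* is a set $T=\{t_1,\dots,t_h\}$ with $t_i\in B_i$.

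Define a distribution $\nu_0$ on pairs $(A,b)$ as follows. Choose two distinct blocks uniformly at random. Choose a uniformly random half of each, and let $A$ be the union of the two halves. Independently, let $b\in\{-1,1\}$ be uniform.

For a transversal $T$, put $\chi_T(A)=(-1)^{|A\cap T|}$. Given a rational $\theta\in(0,1]$, let
$$\nu_T(A,b)=\big(1-\theta\, b\,\chi_T(A)\big)\,\nu_0(A,b).$$
Both $b$ and $\chi_T(A)$ have mean zero under $\nu_0$. Hence $\nu_T$ is a distribution, and **$A$ and $b$ each have the same marginal law under $\nu_T$ as under $\nu_0$**. Finally, let $\kappa(T,T')=\mathbb E_{\nu_0}[\chi_T\chi_{T'}]$.

**Lemma 1.** *Let $\xi_i=1$ if $t_i=t_i'$, and $\xi_i=-1/(q-1)$ otherwise. Then*
$$\kappa(T,T')=\frac1{h(h-1)}\sum_{i\ne j}\xi_i\xi_j,\qquad \mathbb E_{\nu_T}\big[b\,\mathbf 1\{A\cap T'=\emptyset\}\big]=-\frac\theta4\,\kappa(T,T').$$
*Moreover, $\kappa(T,T)=1$, and for every $T$ there is a $T'$ with $\kappa(T,T')\le0$.*

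*Proof.* For a random half of $B_i$, let $\sigma(x)=-1$ if $x$ lies in the half, and $\sigma(x)=1$ otherwise. Since $\sum_{x\in B_i}\sigma(x)=0$, symmetry gives $\mathbb E\sigma(t_i)=0$ and $\mathbb E[\sigma(t_i)\sigma(t_i')]=\xi_i$. The two halves forming $A$ are independent given the blocks, which proves the first formula.

The indicator that $t_i'$ lies outside the half is $(1+\sigma(t'_i))/2$. Its product with $\sigma(t_i)$ has mean $\xi_i/2$. Thus $\mathbb E_{\nu_0}[\chi_T(A)\mathbf 1\{A\cap T'=\emptyset\}]=\kappa(T,T')/4$, which gives the second formula.

For a uniformly random $T'$, the $\xi_i$ are independent with mean zero. So $\kappa(T,T')$ has mean zero, and some $T'$ makes it nonpositive. $\square$

Let $\Phi$ be a randomized map, with rational probabilities, from pairs $(A,b)$ to votes. Call $n$ *admissible* if $\Phi(\nu_0)$ and all the $\Phi(\nu_T)$ are distributions of elections with $n$ votes. Denote these elections by $\mathcal E_0$ and $\mathcal E_T$. Every multiple of a common denominator is admissible.

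**Lemma 2.** *Let $\delta\le1/3$. Suppose that an algorithm reads at most $\ell$ votes. Suppose also that, for all large admissible $n$ and every ordering of the votes, it accepts $\mathcal E_0$ and rejects each $\mathcal E_T$ with probability at least $1-\delta$. Then*
$$\ell\ge\frac1{\theta^2}\max\Big\{\frac{(h-1)\ln q}{8},\ \ln\frac1{4\delta}\Big\}.$$
*The same holds if each $\mathcal E_T$ is first altered in at most $h$ votes.*

*Proof.* List the votes in a uniformly random order. The answers to distinct queries are then draws without replacement, however the queries are chosen. Their law is within total variation distance $(\ell^2+\ell h)/n$ of independent draws from the unaltered distribution. Let $n\to\infty$. Since applying $\Phi$ cannot increase total variation distance, every mixture $\bar\nu$ of the distributions $\nu_T^{\otimes\ell}$ satisfies
$$d_{TV}(\nu_0^{\otimes\ell},\bar\nu)\ge1-2\delta.$$

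*First bound.* Let $\bar\nu$ be the uniform mixture, and let $L$ be its density with respect to $\nu_0^{\otimes\ell}$. Take independent uniform transversals $T,T'$. Put $Z=\sum_i\xi_i$ and $\beta=\ell\theta^2/(h(h-1))$. By Lemma 1,
$$\mathbb E L^2=\mathbb E\big(1+\theta^2\kappa(T,T')\big)^\ell\le\mathbb E\,e^{\beta Z^2}.$$

The $\xi_i$ are independent, lie in $[-1,1]$, and have mean $0$ and variance $1/(q-1)$. We claim that
$$\mathbb E\,e^{\lambda\xi_i}\le e^{\lambda^2/\ln q}\qquad\text{for all real }\lambda.\tag{1}$$
Write $u=|\lambda|$. If $u\ge\ln q$, the left side is at most $e^u\le e^{u^2/\ln q}$. If $u\le\ln q$, expanding the exponential bounds it by
$$1+\frac{e^u-1-u}{q-1}\le1+\frac{u(e^u-1)}{q-1}\le1+\frac{u^2}{\ln q},$$
where the last step uses that $(e^u-1)/u$ is increasing. This proves (1).

Suppose that $\ell\theta^2\le(h-1)\ln q/8$, and let $G$ be an independent standard Gaussian. By (1),
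$$\mathbb E\,e^{\beta Z^2}=\mathbb E\,e^{\sqrt{2\beta}\,GZ}\le\mathbb E\,e^{2\beta hG^2/\ln q}\le\mathbb E\,e^{G^2/4}=\sqrt2.$$
Hence $d_{TV}(\nu_0^{\otimes\ell},\bar\nu)\le\frac12\sqrt{\sqrt2-1}<\frac13$, a contradiction.

*Second bound.* Let $\bar\nu=\nu_T^{\otimes\ell}$ for a single $T$. The affinity $H=\sum\sqrt{\nu_0\nu_T}$ satisfies
$$H^2=\tfrac12\big(1+\sqrt{1-\theta^2}\big)\ge1-\tfrac12\theta^2\ge e^{-\theta^2}.$$
Affinities multiply under products, and Cauchy–Schwarz gives $1-d_{TV}(\nu_0^{\otimes\ell},\bar\nu)\ge H^{2\ell}/2$. Therefore $2\delta\ge e^{-\ell\theta^2}/2$. $\square$

Next we state what an embedding must achieve. There will be two front-runners $w$ and $z$ outside the blocks. For a distribution $\nu$ on pairs $(A,b)$, a number $\Delta\ge0$ and a set $S$ of candidates, let
$$\operatorname{lead}(S)=2\Delta+\tfrac18\,\mathbb E_\nu\big[b\,\mathbf 1\{A\cap S=\emptyset\}\big].$$
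This depends only on the block candidates in $S$.

**Definition 3.** Under a runoff rule, an election with distribution $P$ *encodes* $(\nu,\Delta)$ if the following two conditions hold.

- **(Stability.)** Every shortlist $S$ obtainable by changing at most $n/128$ votes contains $w$ and $z$. In the unchanged election, each such $S$ satisfies $p_S^P(w)-p_S^P(z)=\operatorname{lead}(S)$, and $p^P_S(w)-p^P_S(x)\ge1/8$ for all $x\in S\setminus\{w,z\}$.
- **(Flexibility.)** For every transversal $T'$, some change of at most $h$ votes yields a shortlist whose block candidates are exactly $T'$.

**Lemma 3.** *Let $\mathcal E$ encode $(\nu,\Delta)$, let $0<\gamma\le1/128$, and let $n>h/\gamma$.*

*(a) If $\operatorname{lead}(S)\ge2\gamma$ for all $S$, then $w$ is the unique winner and $M(\mathcal E)\ge\gamma n$.*

*(b) Suppose that transversals $T',T''$ have $\operatorname{lead}(T')\le-2\gamma$ and $\operatorname{lead}(T'')\ge2\gamma$. Then changing at most $h$ votes can make $w$ lose, and $M(\mathcal E)\le h$.*

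*Proof.* For a fixed $S$, changing fewer than $\gamma n$ votes moves each difference $p_S(w)-p_S(x)$ by less than $2\gamma$. Together with stability, this gives (a).

For (b), apply flexibility and note that $h<\gamma n$. After the change for $T'$, candidate $z$ is strictly ahead of $w$ in the runoff. After the change for $T''$, candidate $w$ is the unique winner. At least one of these two outcomes differs from that of $\mathcal E$. $\square$

**Lemma 4.** *Fix a runoff rule, $h$ and $q$. Suppose that for every rational $\Delta\in(0,1/128]$, with $\theta=128\Delta$, there is a map $\Phi$ with the following property. For all large admissible $n$ and all orderings of the votes, $\mathcal E_0$ encodes $(\nu_0,\Delta)$ and each $\mathcal E_T$ encodes $(\nu_T,\Delta)$. Then, for $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le1/3$, the sample complexity of $(c,\varepsilon,\delta)$–MoV is*
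$$\Omega\big((1-c)^2\varepsilon^{-2}(h\ln q+\ln\tfrac1\delta)\big).$$

*Proof.* Choose a rational $\Delta$ with $2\varepsilon<(1-c)\Delta\le3\varepsilon$, so that $\Delta\le1/128$. Under $\nu_0$ we have $\operatorname{lead}(S)=2\Delta$ for every $S$. Under $\nu_T$, Lemma 1 gives
$$\operatorname{lead}(T')=2\Delta-4\Delta\,\kappa(T,T').$$
This equals $-2\Delta$ for $T'=T$, and it is at least $2\Delta$ for some other transversal. Lemma 3 with $\gamma=\Delta$ yields $M(\mathcal E_0)\ge\Delta n$ and $M(\mathcal E_T)\le h$.

A correct estimate is therefore at least $(1-c)\Delta n-\varepsilon n$ on $\mathcal E_0$, and at most $2h+\varepsilon n$ on $\mathcal E_T$. For large $n$ the first number exceeds the second. Now apply Lemma 2, noting that $\theta\le384\varepsilon/(1-c)$. $\square$

### 3.2 Runoffs with $k$ Finalists

**Theorem 1.** *Let $r$ be a top-heavy scoring rule, Bucklin, maximin or Copeland$^\alpha$. Let $4\le k\le m/2$, $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le1/3$. Every $(c,\varepsilon,\delta)$–MoV algorithm for $r^{(k)}$ needs*
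$$\Omega\!\left(\frac{(1-c)^2}{\varepsilon^2}\Big(k\ln\frac mk+\ln\frac1\delta\Big)\right)$$
*samples, even if it is given all positional and pairwise tallies. The implied constant is absolute.*

*Proof.* Put $h=k-2$, and let $q$ be the largest even integer with $hq\le m-2$. Since $(m-2)/h\ge m/k\ge2$, we have $q\ge2$ and $q^2\ge q+2>m/k$. Hence $h\ln q=\Omega(k\ln\frac mk)$.

The candidates are $w$, $z$, the blocks, and $m-2-hq$ *spare* candidates. We call the block and spare candidates *ordinary*. Given $(A,b)$, the map $\Phi$ outputs a vote as follows, with each listed set in uniformly random order.

| Probability | Vote |
|---|---|
| $7/16+\Delta$ | $w\succ z\succ$ the rest |
| $7/16-\Delta$ | $z\succ w\succ$ the rest |
| $1/8$ | $A\succ w\succ z\succ$ the rest, with $w$ and $z$ exchanged if $b=-1$ |

*Tallies.* The positions of ordinary candidates do not depend on $b$. Neither does any comparison other than $w$ against $z$. Since $|A|=q$ always, the positions of $w$ and $z$ do not depend on $A$. Each tally thus depends only on the law of $A$ or only on the law of $b$. So $\mathcal E_0$ and all the $\mathcal E_T$ have identical tallies, and revealing them does not help the algorithm. We may compute them under $\nu_0$.

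Any two block candidates are exchanged by a symmetry of $\Phi(\nu_0)$. A block candidate $x$ and a spare candidate are exchangeable, except in votes of the third type with $x\in A$, where $x$ is the higher of the two. This gives:

> $(*)$ Let $x$ be a block candidate and $y$ another ordinary candidate. Then $D(x,y)\ge0$. For every $j$, candidate $x$ is in the first $j$ positions at least as often as $y$.

A block candidate $x$ lies in $A$ with probability $1/h$, so $D(x,w)=D(x,z)=\frac1{4h}-1$. For a spare candidate both values are $-1$. Also, $D(w,z)=2\Delta\le1/64$.

*Stability.* We check that $w$ and $z$ remain the two best candidates after at most $n/128$ changes.

- **Scoring rules.** Both have score at least $\frac7{16}(1+a_2)-\Delta$. By top-heaviness, an ordinary candidate has score at most $\frac78\cdot\frac{a_3}2+\frac18$. The difference exceeds $1/4$, and the changes reduce it by at most $1/64$.
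- **Bucklin.** The first two positions are held by $w$ and $z$ in more than half of the votes, even after the changes. So they are the only candidates of level at most $2$.
- **Maximin.** Their scores are at least $-1/64$, and all other scores are at most $-3/4$. The changes move each score by at most $1/64$.
- **Copeland$^\alpha$.** Both continue to beat every ordinary candidate.

Now let $S$ contain $w$ and $z$. A vote of the third type goes to $w$ or $z$ in the runoff exactly when $A\cap S=\emptyset$. Hence $p_S(w)-p_S(z)=\operatorname{lead}(S)$. Moreover, $p_S(w)\ge7/16$, while $p_S(x)\le1/8$ for ordinary $x\in S$.

*Flexibility.* Fix a transversal $T'$. For each $x\in T'$, take a vote in which $T'$ fills the last $h$ positions and $x$ is last. Such a vote exists because the first type has full support on the orders of the ordinary candidates. Move $T'$ to the first $h$ positions, with $x$ first, and keep the other candidates in their relative order.

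This changes $h$ votes. Since $h\le m/2$, in each of them the members of $T'$ move up and all other candidates move down. Let $x\in T'$, and let $y\notin T'$ be ordinary. Using $(*)$, we show that $x$ is now strictly better than $y$.

- **Scoring rules.** Candidate $x$ has moved from last to first in one vote and has never moved down, so its score has increased. The score of $y$ has not.
- **Bucklin.** For every $j<m$, candidate $x$ is now in the first $j$ positions strictly more often than $y$. The level of $x$ is below $m$, since $x$ is last in at most a $\frac18+\frac1{m-2}<\frac12$ fraction of the votes.
- **Maximin.** Both $D(x,w)$ and $D(x,z)$ have increased, and the other tallies of $x$ are at least $-2h/n$. For large $n$, the score of $x$ thus exceeds $\frac1{4h}-1$. The score of $y$ is at most the unchanged value $D(y,w)\le\frac1{4h}-1$.
- **Copeland$^\alpha$.** Every member of $T'\cup\{w,z\}$ now beats all $m-k$ other candidates. So $x$ has at least $m-k$ points, and $y$ has at most $m-k-1$.

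For large $n$, stability keeps $w$ and $z$ on top. The shortlist is therefore $T'\cup\{w,z\}$, and Lemma 4 completes the proof. $\square$

A *ballot-polling audit* with risk limit $\delta$ is given a reported winner and reads votes. If the reported candidate is not a winner, the audit may confirm the report with probability at most $\delta$.

**Corollary 1.** *Let $r$ and $k$ be as in Theorem 1, let $\delta\le1/3$, and let $\Delta\in(0,1/128]$ be rational. Consider an audit for $r^{(k)}$ with risk limit $\delta$. Suppose that, whenever the margin is at least $\Delta n$, it confirms the true winner within $\ell$ reads with probability at least $1-\delta$. Then $\ell=\Omega(\Delta^{-2}k\ln\frac mk)$.*

*Proof.* Use the elections above with $\theta=128\Delta$. Report $w$, and stop the audit after $\ell$ reads. It accepts $\mathcal E_0$ with probability at least $1-\delta$. By Lemma 3(b), each $\mathcal E_T$ can be altered in at most $h$ votes so that $w$ loses. The audit accepts the altered election with probability at most $\delta$. Apply Lemma 2. $\square$

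### 3.3 Copeland$^\alpha$ with Runoff Tie-Breaking

The next rule always elects Copeland$^\alpha$ winners. It differs from the rule studied in [9] only when there are several of them. We use blocks $B_i=\{x_i,x_i'\}$ of size two.

**Lemma 5.** *Let $h\ge2$ and $4h+7\le m\le4h+10$, and let $\Delta\in[0,1/64]$ be rational. There is a map $\Phi$ with the following property. Let $\nu$ be a distribution on pairs $(A,b)$, where $A$ has one member from each of two blocks. Suppose that $\mathbb E_\nu b=0$, and that $\nu$ is invariant under exchanging $x_i$ with $x_i'$ for all $i$ at once. Then every election with distribution $\Phi(\nu)$ encodes $(\nu,\Delta)$ under Copeland$^\alpha$ with runoff tie-breaking.*

*Proof.* The *core* candidates are $w$, $z$, the blocks, and one more candidate $y$. There are also *dummies* $d_1,\dots,d_{2h+4}$. At most three candidates remain, and we rank them last in a fixed order in every vote. They add the same amount to everyone else's score, and they cannot become winners after $n/128$ changes. We ignore them from now on. Define
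$$g(w)=2,\quad g(z)=3,\quad g(x_i)=g(x_i')=2i+2,\quad g(y)=2h+4,\quad g(d_j)=j-\tfrac12.$$

The map $\Phi$ first tosses a fair coin, which orders every block as $x_i\succ x_i'$ or every block as $x'_i\succ x_i$. Sets of block candidates are listed by increasing block index, and within a block according to this coin. The vote is then chosen as follows.

| Probability | Vote |
|---|---|
| $11/32+\Delta$ | $w\succ z\succ$ blocks $\succ y$ |
| $11/32-\Delta$ | $z\succ w\succ$ blocks $\succ y$ |
| $1/8$ | $A\succ w\succ z\succ$ other block candidates $\succ y$, with $w$ and $z$ exchanged if $b=-1$ |
| $1/8$ | $y\succ w\succ z\succ$ blocks |
| $1/16$ | core and dummies by decreasing $g$, each block ordered by the coin |

In the first four types, a second fair coin places the list $d_1\succ\dots\succ d_{2h+4}$ entirely above or entirely below the core.

By symmetry, $x_i$ ties with $x_i'$. Every other contest has $|D|\ge1/16$, so it keeps its result after $n/128$ changes:

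- $D(w,z)=2\Delta+\frac18-\frac1{16}\ge\frac1{16}$.
- The remaining contests within the core follow the order $\{w,z\},B_1,\dots,B_h,y$, because the first two types have total weight $11/16$.
- Dummy $d_j$ beats $d_{j'}$ for $j<j'$, with $D=7/8$.
- Between a core candidate and a dummy, the first four types cancel. The candidate with the larger value of $g$ wins, with $D=1/16$.

A core candidate $u$ therefore beats exactly $g(u)$ dummies. Adding the wins within the core, each of $w,z,y$ has score $2h+4$. A member of $B_i$ has $2(h-i)+1+(2i+2)=2h+3$ points, plus whatever it earns against its partner. At most $j-1$ core candidates have $g\le j-1$, so $d_j$ has at most $(2h+4-j)+(j-1)=2h+3$ points.

Thus, after at most $n/128$ changes, the shortlist $S$ contains $w,z,y$ and lies within the core. The last two types of vote go to $y$ in the runoff. Hence $p_S(w)-p_S(z)=\operatorname{lead}(S)$. We also have $p_S(w)\ge11/32$ and $p_S(y)=3/16$, while each block candidate receives at most $1/8$. This proves stability.

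For flexibility, fix $T'$. For each $i$, swap $t_i'$ with its partner in one vote where the partner is immediately above it. Then $t_i'$ has $2h+4$ points and its partner has $2h+3$. $\square$

**Theorem 2.** *Let $\alpha\in[0,1]$, $m\ge15$, $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le1/3$. For Copeland$^\alpha$ with runoff tie-breaking, every $(c,\varepsilon,\delta)$–MoV algorithm needs $\Omega\big((1-c)^2\varepsilon^{-2}(m+\ln\frac1\delta)\big)$ samples.*

*Proof.* Take $h=\lfloor(m-7)/4\rfloor$ and $q=2$. Exchanging all partners turns $|A\cap T|$ into $2-|A\cap T|$, so it preserves $\chi_T(A)$. Hence Lemma 5 applies to $\nu_0$ and to every $\nu_T$. Now use Lemma 4. $\square$

The same elections give a computational lower bound. We use the gap hardness of Max-Cut [11, 12]: there are rational constants $\frac12\le\sigma_0<\sigma_1\le1$ for which the following problem is NP-hard. Given a loopless multigraph, distinguish the case that some cut contains at least a $\sigma_1$ fraction of the edges from the case that every cut contains at most a $\sigma_0$ fraction.

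**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all fixed $\alpha\in[0,1]$ and $c\in[0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time polynomial in $m$ and $n$ solves $(c,(1-c)\varepsilon_0,\frac13)$–MoV for Copeland$^\alpha$ with runoff tie-breaking, even if it reads all the votes.*

*Proof.* Given a multigraph on $\{1,\dots,h\}$, define $\nu$ as follows. Pick a uniformly random edge $ij$, and let $A$ consist of a random member of $B_i$ and a random member of $B_j$. Put $b=1$ if both or neither are primed, and $b=-1$ otherwise. Set
$$\Delta=\frac{\sigma_0+\sigma_1-1}{64},\qquad\gamma=\frac{\sigma_1-\sigma_0}{64},\qquad\varepsilon_0=\frac\gamma4.$$

Lemma 5 applies to $\nu$, with $m=4h+7$. The probabilities of $\Phi(\nu)$ have a common denominator that is linear in the number of edges. So in polynomial time we can build an election with this distribution and with $n>8h/((1-c)\gamma)$.

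For a set $S$, let $\varphi_i=\mathbf 1\{x_i\notin S\}-\mathbf 1\{x_i'\notin S\}$. Averaging over the choices of members gives
$$\operatorname{lead}(S)=2\Delta+\tfrac1{32}\,\mathbb E_{ij}[\varphi_i\varphi_j].$$
This expression is multilinear in $\varphi\in[-1,1]^h$, so its minimum is attained at a transversal. A transversal corresponds to a cut. If that cut contains a fraction $f$ of the edges, the lead is $(\sigma_0+\sigma_1-2f)/32$.

If every cut has $f\le\sigma_0$, Lemma 3(a) gives $M\ge\gamma n$. If some cut has $f\ge\sigma_1$, then Lemma 3(b), applied to this cut and the empty cut, gives $M\le h$. A correct estimate exceeds $(1-c)\gamma n/2$ in the first case and is below it in the second. $\square$

The proof also works for any polynomial time computable $c=c(m)\le1-1/m$, since $n$ remains polynomial. In particular, it covers a relative error of $1-\Theta(1/\log m)$, which [9] attains without tie-breaking.

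## 4 Sampling Based Algorithms

Throughout this section, $r$ is a top-heavy scoring rule, $2\le k\le m/2$, and the voting rule is $r^{(k)}$. Samples are uniform and drawn with replacement. We use two facts about scores. Under any distribution, the mean score of any $k$ candidates is at most $\tau$. Also, the mean $\tau'$ of $a_{k+1},\dots,a_m$ is at most $\tau/2$.

An *outcome* is a pair $(S,x)$ with $|S|=k$ and $x\in S$. For $\eta\in[0,1]$, a distribution $Q$ is *$\eta$-compatible* with $(S,x)$ if, for all $u\in S$ and $y\notin S$,
$$s_Q(u)\ge s_Q(y)-\frac{\eta\tau}8\qquad\text{and}\qquad p_S^Q(x)\ge p_S^Q(u)-\frac\eta4.$$

Consider $N$ independent votes whose laws have average $Q$, and let $\hat Q$ be their empirical distribution. Apply the Chernoff bound with $t=\frac\eta{40}(\mu+\tau)$ to each candidate. Except with probability $2m\exp(-N\eta^2\tau/4800)$, we get
$$|s_{\hat Q}(y)-s_Q(y)|\le\frac\eta{40}\big(s_Q(y)+\tau\big)\quad\text{for all }y\in C.\tag{2}$$
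For a fixed $S$, Hoeffding's inequality gives, except with probability $2k\exp(-N\eta^2/32)$,
$$|p_S^{\hat Q}(u)-p_S^Q(u)|<\frac\eta8\quad\text{for all }u\in S.\tag{3}$$

Put $N_0(\eta)=4800\ln(16m)/(\tau\eta^2)$. For $N\ge N_0(\eta)$, each of (2) and (3) fails with probability at most $1/8$. Both algorithms rest on the following structural lemma.

**Lemma 6.** *Let $\eta\in(0,1]$, and let $Q$ be $\eta$-compatible with $(S,x)$. Consider $N\ge N_0(\eta)$ independent votes whose laws have average $P$. With probability at least $1/2$, one can change at most $(d_{TV}(P,Q)+2\eta)N$ of them so that $S$ is the shortlist and $x$ is the unique winner. In particular, such a change exists for every fixed election with $N$ votes and distribution $P$.*

*Proof.* Let $U$ be the equal mixture of two distributions. The first is uniform on the votes that have $S$ in the first $k$ positions. The second is uniform on those among them that have $x$ first.

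Under $U$, a candidate outside $S$ has score $\tau'$, and a member of $S$ has score at least $(\tau+\tau')/2$. The difference is at least $\tau/4$. In the runoff on $S$, candidate $x$ leads every rival by $1/2$. Hence $Q'=(1-\eta)Q+\eta U$ satisfies
$$s_{Q'}(u)-s_{Q'}(y)\ge\frac{\eta\tau}8\quad(u\in S,\ y\notin S),\qquad p_S^{Q'}(x)-p_S^{Q'}(u)\ge\frac\eta4\quad(u\in S\setminus\{x\}).$$
In particular, $s_{Q'}(y)\le\tau$ for $y\notin S$.

Take a maximal coupling of $P$ and $Q'$, and pass each vote independently through its transition kernel. The new votes are independent, and their laws have average $Q'$. The expected fraction of changed votes is $d_{TV}(P,Q')\le d_{TV}(P,Q)+\eta$. By Hoeffding's inequality, the actual fraction exceeds its expectation by $\eta$ with probability at most $1/8$.

So with probability at least $5/8$, the number of changes is as claimed and the new votes satisfy (2) and (3) with respect to $Q'$. By (2), the new score of any $u\in S$ exceeds that of any $y\notin S$ by at least
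$$\Big(1-\frac\eta{40}\Big)\frac{\eta\tau}8-\frac{2\eta}{40}\big(s_{Q'}(y)+\tau\big)\ge\frac{39}{320}\eta\tau-\frac1{10}\eta\tau>0.$$
Thus $S$ is the shortlist. By (3), $x$ is the unique winner.

A fixed election is the special case in which every vote is deterministic. $\square$

### 4.1 Predicting the Winner

**Theorem 4.** *Let $r$ be a top-heavy scoring rule, $2\le k\le m/2$, and $\varepsilon,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$–Winner Determination algorithm for $r^{(k)}$ with sample complexity $O(\tau^{-1}\varepsilon^{-2}\ln\frac m\delta)$.*

*Proof.* Put $\eta=\varepsilon/3$ and $\ell=\lceil4800\ln(16m/\delta)/(\tau\eta^2)\rceil$. If $n\le\ell$, read all the votes. Otherwise, draw $\ell$ votes and let $S$ consist of $k$ candidates with the highest sample scores $\hat s$. Then draw $\ell$ fresh votes, and output a plurality winner $x$ of this second sample restricted to $S$.

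Let $P$ be the distribution of the election. The second sample is independent of $S$. So with probability at least $1-\delta$, the first sample satisfies (2) and the second satisfies (3), both with respect to $P$. Assume that this happens.

For $u\in S$ and $y\notin S$, we have $\hat s(y)\le\hat s(u)$ and $\hat s(y)\le\tau$. With $\zeta=\eta/40$, inequality (2) gives
$$s_P(y)-s_P(u)\le\big(\hat s(y)+\tau\big)\Big(\frac1{1-\zeta}-\frac1{1+\zeta}\Big)\le5\zeta\tau=\frac{\eta\tau}8.$$
Together with (3), this shows that $P$ is $\eta$-compatible with $(S,x)$.

By Lemma 6 with $Q=P$, at most $2\eta n<\varepsilon n$ changes make $x$ the unique winner. Since the margin is at least $\varepsilon n$, candidate $x$ was the unique winner already. $\square$

### 4.2 Estimating the Margin

Let $K(S,x)$ be the set of distributions that are $0$-compatible with $(S,x)$. It is compact and convex, and it contains the distribution $U$ from the proof of Lemma 6. Define
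$$\rho_x(P)=\min_{S\ni x,\ |S|=k}d_{TV}\big(P,K(S,x)\big).$$
Let $\rho(P)$ be the second smallest of the $m$ numbers $\rho_x(P)$, counted with multiplicity.

**Lemma 7.** *Let $\eta\in(0,1]$. If $\mathcal E$ has distribution $P$ and $n\ge N_0(\eta)$, then*
$$\rho(P)\le M(\mathcal E)/n\le\rho(P)+2\eta.$$

*Proof.* Change $M(\mathcal E)$ votes so as to obtain a different set of winners. Both winner sets are nonempty, so we can choose an old winner $x$ and a new winner $x'\ne x$. Then $\rho_x(P)=0$ and $\rho_{x'}(P)\le M(\mathcal E)/n$. This proves the first inequality.

Conversely, at least two candidates $x$ have $\rho_x(P)\le\rho(P)$, and one of them is not the unique winner of $\mathcal E$. Lemma 6 makes that candidate the unique winner with at most $(\rho(P)+2\eta)n$ changes. $\square$

**Theorem 5.** *Let $r$ be a top-heavy scoring rule, $2\le k\le m/2$, $c\in[0,1)$, $0<\varepsilon\le1-c$ and $\delta\in(0,1)$. There is a $(c,\varepsilon,\delta)$–MoV algorithm for $r^{(k)}$ with sample complexity*
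$$O\!\left(\frac{(1-c)^2}{\varepsilon^2}\Big(k\ln\frac mk+\frac{\ln m}\tau+\ln\frac1\delta\Big)\right).$$

*Proof.* Put $\eta=\varepsilon/(4(1-c))$ and
$$\ell=\left\lceil\max\Big\{N_0(\eta),\ \frac1{2\eta^2}\ln\frac{2k\binom mk}\delta\Big\}\right\rceil.$$
Since $\binom mk\le(em/k)^k$, this is within the stated bound. If $n\le\ell$, read all the votes and compute the margin exactly. Otherwise, draw $\ell$ votes, let $\hat P$ be their empirical distribution, and output $(1-c)\,n\,\rho(\hat P)$.

Let $P$ be the distribution of the election. Fix an outcome, let $K=K(S,x)$, and put $f=d_{TV}(\hat P,K)$. Replacing one sample changes $f$ by at most $1/\ell$. Distance to a convex set is a convex function, so Jensen's inequality gives $\mathbb Ef\ge d_{TV}(P,K)$.

For an upper bound on $\mathbb Ef$, apply Lemma 6 to the sample, taking $Q$ to be a point of $K$ nearest to $P$. It shows that $f\le d_{TV}(P,K)+2\eta$ with probability at least $1/2$. McDiarmid's inequality gives $\Pr[f\le\mathbb Ef-\eta]<1/2$. Hence $\mathbb Ef\le d_{TV}(P,K)+3\eta$.

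Now apply McDiarmid's inequality with a union bound over the $k\binom mk$ outcomes. With probability at least $1-\delta$, every outcome satisfies
$$-\eta\le d_{TV}(\hat P,K)-d_{TV}(P,K)\le4\eta.$$
These bounds pass to minima and to order statistics, so they hold for $\rho(\hat P)-\rho(P)$. By Lemma 7, $|n\rho(\hat P)-M(\mathcal E)|\le4\eta n$. The output is therefore within $cM(\mathcal E)+4(1-c)\eta n=cM(\mathcal E)+\varepsilon n$ of the margin. $\square$

We make no claim that this estimator runs in polynomial time.

**Corollary 2.** *Let $4\le k\le m/2$, $c\in[0,1)$, $\varepsilon\le(1-c)/400$ and $\delta\le1/3$. Let $r$ be Borda or $k$-approval, or let $r$ be any top-heavy scoring rule and $k\le m^{0.99}$. Then the sample complexity of $(c,\varepsilon,\delta)$–MoV for $r^{(k)}$ is*
$$\Theta\!\left(\frac{(1-c)^2}{\varepsilon^2}\Big(k\ln\frac mk+\ln\frac1\delta\Big)\right).$$
*In particular, fix such $c,\varepsilon,\delta$, and let the best $\lfloor m/2\rfloor$ candidates under Borda enter the runoff. Then estimating the margin takes $\Theta(m)$ samples, while $O(\log m)$ samples suffice for winner determination.*

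*Proof.* For Borda and $k$-approval we have $\tau\ge3/4$. Also $\ln m\le k\ln\frac mk$, because $(m/k)^k\ge(m/k)2^{k-1}\ge m$. If instead $k\le m^{0.99}$, then $\tau\ge1/k$ gives $(\ln m)/\tau\le100\,k\ln\frac mk$. In both cases Theorem 5 matches Theorem 1. The claim about the winner is Theorem 4. $\square$

## 5 Conclusion

The logarithmic sample bounds of [9] do not extend to elections with a large runoff. For Borda with $4\le k\le m/2$ finalists, the cost of estimating the margin grows with the logarithm of the number of possible shortlists. The cost of predicting the winner stays at most logarithmic in $m$. For Copeland$^\alpha$, a tie-breaking runoff alone rules out logarithmic sample size and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial running time.

Two gaps remain. We have no matching upper bound when the first round uses Bucklin, maximin or Copeland$^\alpha$. For scoring rules with small $\tau$, such as plurality, our bounds differ by a factor of up to $O(\log m)$ when $k=m^{1-o(1)}$.
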